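# A Short Convergence Proof for Simulation Optimization via Brownian Fields and Sparse Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few algorithms for global simulation optimization have convergence rates that withstand high dimensions. Ding, Tuo, and Zhang (2021) gave one, called KEIBS. For response surfaces of first-order mixed smoothness, their main result bounds its optimality gap by $N^{-1/2}$ without noise and by $N^{-1/6}$ with noise, up to explicit powers of $\log N$. We give a short, elementary proof. It combines one inequality for sparse grids with one second-moment calculation. The algorithm and its tuning are unchanged, the noise needs only bounded variance, and the powers of $\log N$ improve in every dimension above one. We also show that the faster rates stated for second-order smoothness are false without a condition at the boundary, and we prove corrected versions.

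## 1. Introduction

Inventory networks, production lines, and learning systems often have dozens of adjustable parameters, and their performance can be measured only by costly, noisy experiments. Simulation optimization (SO) seeks a good setting within a fixed budget of experiments. A common method is to fit a surrogate to the samples and maximize it. Under ordinary smoothness assumptions, the budget needed for an accurate surrogate is exponential in the dimension.

Ding, Tuo, and Zhang (2021), hereafter DTZ, address this obstacle through mixed smoothness. Their algorithm, KEIBS, first samples a sparse grid and fits a kernel ridge regression (KRR). It then spends the remaining budget according to expected improvement (EI). Their main result, stated as Theorem 1 for noise-free samples and Theorem 2 for noisy samples, is a convergence rate whose polynomial part does not depend on the dimension.

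Their proof is long. It uses an orthogonal expansion of the kernel, a metric entropy bound, a chaining inequality with a peeling argument, a comparison of empirical and $L^2$ norms, a Gagliardo–Nirenberg inequality, and a case analysis of coupled nonlinear inequalities. We prove the result without any of these.

### 1.1. Main Contributions

First, we reduce the main result to two observations.

- A sparse grid consists of the centers of dyadic boxes. Averaging the samples within the boxes around a point gives a formula for the function value there. One geometric sum bounds both the bias of this formula and its sensitivity to the samples.
- The first-stage design defines a *deterministic* Hilbert norm, and later samples only add nonnegative terms to the least-squares problem. We can therefore measure all the noise in this fixed norm, where its increments are orthogonal however the later points are chosen.

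The only outside facts needed are textbook properties of reproducing kernel Hilbert spaces (RKHSs) and their tensor products. The whole proof is in Sections EC.1–EC.3.

Second, the proof gives more than the original statement. It removes a factor $(\log N)^{(d-1)/2}$ from the noise-free bound and a factor $(\log N)^{(d-1)/4}$ from the noisy bound. It allows any second-stage sampling rule, any kernel with the same RKHS, and heavy-tailed noise.

Lastly, we examine the extensions to second-order smoothness, Theorems 3 and 4 of DTZ. We give a counterexample to each and recover the stated rates under additional conditions. The main result does not depend on this part.

### 1.2. Related Work

Sparse grids originate with Smolyak (1963) and are surveyed by Bungartz and Griebel (2004). Identity (EC.2) below is the standard combination form of Smolyak's construction (Wasilkowski and Woźniakowski 1995), applied to local averages. The noise-free order that we obtain is classical for periodic functions (Temlyakov 1993). Ding and Zhang (2024) study kriging on sparse grids with Markov kernels, and the hierarchical basis in Section EC.4 is a version of the one used there and in DTZ.

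Bounding a function by its samples and a smoothness norm is an established way to analyze penalized least squares (Utreras 1988, Wendland and Rieger 2005). Apart from the norm comparison in DTZ, the closest results to our Proposition 1 are the sparse-grid sampling inequalities of Rieger and Wendland (2017, 2024). Our inequality has a free resolution parameter, which lets it average out noise at the scale set by the regularization.

Controlling pointwise error through a norm that adds the squared samples to the RKHS norm is standard for kernel bandits (Srinivas et al. 2012). There, adaptive designs are usually handled by self-normalized inequalities (Abbasi-Yadkori et al. 2011), and sharper bounds hold for nonadaptive designs (Vakili et al. 2021). Our reliance on the first stage is closer in spirit to forced sampling (Goldenshluger and Zeevi 2013). Rates for other EI algorithms are given by Bull (2011) and Wang et al. (2026). We know of no proof of the KEIBS rates besides that of DTZ.

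It is well known that extra smoothness yields its full benefit only under boundary conditions. See Rice and Rosenblatt (1983) for smoothing splines, and Schaback (2018) and Karvonen et al. (2025) for kernel interpolation. Schaback also shows that the benefit persists in the interior. Our counterexamples show that the boundary effect can reach the optimality gap.

Section 2 states the problem. Sections 3 and 4 present the kernels and the grids, Section 5 recalls the algorithm, and Section 6 gives the rates. Section 7 concludes. The proofs follow in the supplemental material.

## 2. Problem Formulation

We wish to maximize a response surface $f$ over $\mathscr X$ using $N\ge2$ samples $y_i=f(x_i)+\varepsilon_i$. An algorithm returns a point $\widehat x_N$, and its optimality gap is $f(x^*)-f(\widehat x_N)$.

**Assumption 1.** The feasible set is $\mathscr X=(0,1)^d$, and $f$ attains its supremum at some $x^*\in\mathscr X$.

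**Assumption 2.** For some filtration $(\mathcal F_i)$, the point $x_i$ is $\mathcal F_{i-1}$-measurable, $\varepsilon_i$ is $\mathcal F_i$-measurable, and
$$\mathbb E[\varepsilon_i\mid\mathcal F_{i-1}]=0,\qquad \mathbb E[\varepsilon_i^2\mid\mathcal F_{i-1}]\le\sigma^2.$$

This includes the setting of DTZ, in which each simulation run has fresh, centered, sub-Gaussian noise with variance proxy $\sigma^2$.

We put $L=\log N$. We write $a\lesssim b$ if $a\le Cb$, where $C$ depends only on $d$, the kernel, and the constants in the tuning conditions. We write $a\asymp b$ if $a\lesssim b\lesssim a$. The symbol $\mathcal O$ refers to $N\to\infty$ with $f$ and $\sigma$ fixed.

## 3. Brownian Fields

A Brownian field (BF) kernel has the form
$$k(x,x')=\prod_{j=1}^d\bigl[\theta_j+\gamma_j\min(x_j,x_j')\bigr],\qquad \theta_j,\gamma_j>0.$$
For any kernel $k$, we denote its RKHS by $\mathscr H_k$, with inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$.

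Let $\mathscr H^m_{\rm mix}$ consist of the functions whose weak derivatives $D^\alpha g$, $\alpha\in\{0,\dots,m\}^d$, all lie in $L^2(\mathscr X)$. It is the $d$-fold Hilbert tensor product of the Sobolev space $H^m(0,1)$. The $j$-th factor of a BF kernel reproduces $H^1(0,1)$ with the inner product
$$\theta_j^{-1}u(0)v(0)+\gamma_j^{-1}\int_0^1u'v'. \tag{1}$$
A product kernel reproduces the tensor product of the spaces of its factors (Aronszajn 1950). Hence the RKHS of a BF kernel is $\mathscr H^1_{\rm mix}$. Its members extend continuously to $[0,1]^d$ and satisfy $\|g\|_\infty\lesssim\|g\|_k$.

Unless stated otherwise, **$k$ is any kernel whose RKHS is $\mathscr H^1_{\rm mix}$ with an equivalent norm.** This also covers the tensor Markov kernels in the supplement of DTZ.

**Remark 1.** DTZ display only the highest mixed derivative when defining $\mathscr H^m_{\rm mix}$, which gives a seminorm. They identify $\mathscr H^1_{\rm mix}$ with $\mathscr H_k$ throughout, so we use the standard definition, for which that identification holds.

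## 4. Sparse Grids

### 4.1. Classical Sparse Grids

A *dyadic box* of shape $l\in\mathbb N_0^d$ is a product of intervals $[i_j2^{-l_j},(i_j+1)2^{-l_j}]\subseteq[0,1]$ with integers $i_j$. Its *depth* is $|l|=\sum_jl_j$. Distinct boxes have distinct centers, and the number of boxes of depth $r$ is
$$\nu_r=2^r\binom{r+d-1}{d-1}.$$

The classical sparse grid $\mathcal X_\tau$ of level $\tau$ is the set of centers of the dyadic boxes of depth less than $\tau$. This is the grid of DTZ, because the odd multiples of $2^{-(m+1)}$ in $(0,1)$ are the centers of the dyadic intervals of length $2^{-m}$. Put $N_\tau=|\mathcal X_\tau|=\sum_{r<\tau}\nu_r$. We always choose $\tau$ so that $N_\tau\le N<N_{\tau+1}$. Thus
$$N\asymp N_\tau\asymp2^\tau\tau^{d-1},\qquad \tau\asymp L. \tag{2}$$

### 4.2. A Sampling Inequality

The following inequality divides the levels of the grid into $s$ levels that resolve the function and $r$ levels that are used for averaging.

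**Proposition 1.** *Let $r,s\ge0$ be integers with $r+s=\tau-1$. For all $g\in\mathscr H_k$,*
$$\|g\|_\infty^2\lesssim(s+1)^{d-1}\Bigl(\frac1{\nu_r}\sum_{z\in\mathcal X_\tau}g(z)^2+2^{-s}\|g\|_k^2\Bigr).$$

Given $\lambda>0$, define a deterministic Hilbert norm on $\mathscr H_k$ by
$$\|g\|_*^2=\frac1N\sum_{z\in\mathcal X_\tau}g(z)^2+\lambda\|g\|_k^2 .$$
Choosing $2^{-s}\asymp\sqrt\lambda$ gives the form needed for noisy samples.

**Corollary 1.** *If $1/N\le\lambda\le1$, then $\|g\|_\infty\le\kappa\|g\|_*$ for all $g\in\mathscr H_k$, with $\kappa^2\lesssim\lambda^{-1/2}L^{d-1}$.*

## 5. Algorithm

We recall the parts of KEIBS that enter the analysis. Its tuning parameters are $\lambda$ and $\delta_n$.

*Stage 1.* Sample each point of $\mathcal X_\tau=\{x_1,\dots,x_{N_\tau}\}$ once, and compute
$$\widehat f=\operatorname*{argmin}_{g\in\mathscr H_k}\ \sum_{i\le N_\tau}(y_i-g(x_i))^2+N_\tau\lambda\|g\|_k^2. \tag{3}$$

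*Stage 2.* Choose the remaining points one at a time from $\mathcal X_{\tau+1}$ by the EI criterion, whose form we do not need. The final surrogate is
$$\widetilde f_N(x)=\widehat f(x)+\mathbf k(x)^\top(\mathbf K+\sigma^2\delta_N^{-2}\mathbf I)^{-1}\bigl(y_i-\widehat f(x_i)\bigr)_{i\le N},$$
where $\mathbf k(x)=(k(x_i,x))_{i\le N}$ and $\mathbf K=(k(x_i,x_j))_{i,j\le N}$. For $\sigma>0$ this adds to $\widehat f$ the KRR fit of its residuals, so
$$\widetilde f_N=\operatorname*{argmin}_{g\in\mathscr H_k}\ \sum_{i\le N}(y_i-g(x_i))^2+\sigma^2\delta_N^{-2}\|g-\widehat f\|_k^2. \tag{4}$$
For $\sigma=\lambda=0$, both fits are kernel interpolations, with repeated points listed once.

The output $\widehat x_N$ is any maximizer of $\widetilde f_N$ on $[0,1]^d$. We use the closed cube to guarantee existence. Every maximizer over $\mathscr X$ qualifies.

## 6. Asymptotic Analysis

Like DTZ, we start from $\widetilde f_N(x^*)\le\widetilde f_N(\widehat x_N)$, which gives
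$$f(x^*)-f(\widehat x_N)\le|(f-\widetilde f_N)(x^*)|+|(f-\widetilde f_N)(\widehat x_N)|\le2\|f-\widetilde f_N\|_\infty. \tag{5}$$
Our theorems are numbered to match theirs.

### 6.1. Noise-free Samples

Without noise, the error vanishes on the grid, so only the second term in Proposition 1 remains.

**Theorem 1.** *Let $f\in\mathscr H^1_{\rm mix}$, and let Assumptions 1 and 2 hold with $\sigma=0$. With $\lambda=0$ and $\delta_n=1$,*
$$f(x^*)-f(\widehat x_N)\lesssim\|f\|_k\,N^{-1/2}(\log N)^{d-1}.$$

The bound of DTZ has the exponent $3(d-1)/2$ in place of $d-1$.

### 6.2. Noisy Samples

With noise, the first-order conditions for (3) and (4) bound the error in the norm $\|\cdot\|_*$. Corollary 1 is then used twice, once to bound the noise and once to return to the uniform norm.

**Theorem 2.** *Let $f\in\mathscr H^1_{\rm mix}$, and let Assumptions 1 and 2 hold with $\sigma>0$. If*
$$1/N\le\lambda\le1\qquad\text{and}\qquad \sigma^2\delta_N^{-2}\asymp N\lambda, \tag{6}$$
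*then*
$$\mathbb E\|f-\widetilde f_N\|_\infty\lesssim\|f\|_k\,\lambda^{1/4}L^{(d-1)/2}+\sigma(N\lambda)^{-1/2}L^{d-1}. \tag{7}$$
*In particular, the tuning of DTZ,*
$$\lambda\asymp\bigl(\sigma^4N_\tau^{-2}|\log(\sigma N_\tau)|^{2d-1}\bigr)^{1/3},\qquad \delta_n\asymp\bigl(\sigma^2n^{-1}|\log(\sigma n)|^{1-2d}\bigr)^{1/6},$$
*gives*
$$\mathbb E[f(x^*)-f(\widehat x_N)]=\mathcal O\Bigl(\sigma^{1/3}N^{-1/6}|\log(\sigma N)|^{\frac{2d-1}{12}}(\log N)^{\frac{d-1}2}\Bigr).$$

The bound of DTZ has the last exponent $3(d-1)/4$ in place of $(d-1)/2$. Theorems 1 and 2 therefore contain their main result in full.

### 6.3. Higher-order Smoothness

For every $f\in\mathscr H^2_{\rm mix}$ satisfying Assumption 1, Theorems 3 and 4 of DTZ assert the rates $N^{-3/2}$ without noise and $N^{-3/10}$ with noise, up to logarithms. Neither holds in that generality.

**Proposition 2.** *Let $k$ be the BF kernel with $\theta_j=\gamma_j=1$, and let $N=N_\tau\to\infty$. In each case below, there are $c>0$ and $f\in C^\infty([0,1]^d)$, with a unique maximizer in $\mathscr X$, such that the stated bound holds for all large $\tau$.*

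1. *For $d=2$ and $\sigma=0$, the gap is at least $cN^{-1}\log N$.*
2. *For $d=1$, $\sigma>0$, and the tuning in Theorem 4 of DTZ, the expected gap is at least $cN^{-1/5}$.*

In both examples, $f$ also reaches its optimal value on the boundary, and the surrogate overshoots nearby. We consider two ways to exclude this.

- **(S)** There is $w\in L^2(\mathscr X)$ such that $\langle f,g\rangle_k=\int_{\mathscr X}wg$ for all $g\in\mathscr H_k$.
- **(I)** $f\in\mathscr H^2_{\rm mix}$, and $f<f(x^*)$ on the boundary of the cube.

Condition (S) is the identity on which the second-order proofs of DTZ rely. It requires more than smoothness. For a BF kernel with $d=1$, it means that $f\in H^2(0,1)$, $\theta_1f'(0)=\gamma_1f(0)$, and $f'(1)=0$.

**Theorem 3.** *In the setting of Theorem 1, let $k$ be a BF kernel and let (S) or (I) hold. Then*
$$f(x^*)-f(\widehat x_N)=\mathcal O\bigl(N^{-3/2}(\log N)^{5(d-1)/2}\bigr).$$

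**Theorem 4.** *In the setting of Theorem 2, let (6) and (S) hold. Then*
$$\mathbb E\|f-\widetilde f_N\|_\infty\lesssim\|w\|_2\,\lambda^{3/4}L^{3(d-1)/2}+\sigma(N\lambda)^{-1/2}L^{d-1}. \tag{8}$$
*For $\lambda\asymp(\sigma^4N^{-2}L^{-2(d-1)})^{1/5}$, the expected gap is $\mathcal O\bigl(\sigma^{3/5}N^{-3/10}(\log N)^{6(d-1)/5}\bigr)$.*

**Remark 2.** This $\lambda$ differs from the second-order choice of DTZ by a power of $\log N$. With their choice, (8) gives their stated rate for $d\le2$ and exceeds it by the factor $L^{(4d-9)/20}$ for $d\ge3$.

### 6.4. Summary of Convergence Rates

For fixed $\sigma$, each bound is a power of $N$ times a power of $\log N$. The table compares our bounds with those in the main text of DTZ.

| Smoothness | Noise | Power of $N$ | Log exponent in DTZ | Log exponent here | Added conditions |
|---|---|---|---|---|---|
| $m=1$ | No | $-1/2$ | $3(d-1)/2$ | $d-1$ | None |
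| $m=1$ | Yes | $-1/6$ | $(11d-10)/12$ | $(8d-7)/12$ | None |
| $m=2$ | No | $-3/2$ | $5(d-1)/2$ | $5(d-1)/2$ | (S) or (I) |
| $m=2$ | Yes | $-3/10$ | $6(d-1)/5+3/20$ | $6(d-1)/5$ | (S), retuned $\lambda$ |

## 7. Concluding Remarks

The main guarantee for KEIBS follows from a deterministic property of its first stage and from the orthogonality of martingale increments. The proof shows that the second stage cannot spoil the rate, but it takes no credit for the points that EI selects. We leave open whether those points improve the rate, and whether (I) can replace (S) when samples are noisy.

---

# Supplemental Material

## EC.1. Grid-based Averages

Write $l\vee l'$ for the coordinatewise maximum of $l,l'\in\mathbb N_0^d$. If $|l|=|l'|=t$, then $|l\vee l'|=t+\frac12\|l-l'\|_1$. There are at most $(t+1)^{d-1}$ shapes of depth $t$, and $\sum_{v\in\mathbb Z^d}2^{-\|v\|_1/2}<\infty$. Hence
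$$\sum_{|l|=|l'|=t}2^{-|l\vee l'|}\lesssim2^{-t}(t+1)^{d-1}. \tag{EC.1}$$

**Proof of Proposition 1.** By norm equivalence, we may take $k$ to be the BF kernel with $\theta_j=\gamma_j=1$.

Fix $x\in[0,1]^d$. For each $j$, choose nested dyadic intervals $I_{j,0}\supset I_{j,1}\supset\cdots$ containing the $j$-th coordinate of $x$, where $I_{j,m}$ has length $2^{-m}$. Put $I_{j,-1}=[-1,1]$ and $B_l=\prod_jI_{j,l_j}$. Then $B_l$ has volume $2^{-|l|}$, and $B_l\cap B_{l'}=B_{l\vee l'}$.

For $l\in\mathbb N_0^d$, let $Z_l$ be the set of centers of the $\nu_r$ dyadic boxes of depth $|l|+r$ inside $B_l$. Let $A_l$ be the uniform probability measure on $Z_l$, and put $A_l=0$ if $l$ has a negative entry. Define
$$D_l=\sum_{e\in\{0,1\}^d}(-1)^{|e|}A_{l-e},\qquad S_t=\sum_{|l|=t}A_l,$$
with $S_t=0$ for $t<0$. We write $\mu g$ for $\int g\,d\mu$.

*Step 1: The differences are small.* With inequalities read coordinatewise,
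$$k(z,z')=\int_{[-1,1]^d}\mathbb I\{\omega<z\}\,\mathbb I\{\omega<z'\}\,d\omega.$$
For a finitely supported signed measure $\mu$, let $F_\mu(\omega)=\mu\{z:z>\omega\}$ be its tail function on $[-1,1]^d$. The reproducing property gives
$$|\mu g|^2\le\|g\|_k^2\iint k\,d\mu\,d\mu=\|g\|_k^2\int F_\mu^2 .$$

Let $a_j(m,p)$ be the uniform probability measure on the midpoints of the $2^p$ equal parts of $I_{j,m}$, and put $a_j(-1,p)=0$. Sorting the sub-boxes of $B_l$ by shape shows that $A_l$ is the average of $\bigotimes_ja_j(l_j,u_j)$ over all $u\in\mathbb N_0^d$ with $|u|=r$. So $D_l$ is the average of the product measures
$$\bigotimes_{j=1}^d\bigl[a_j(l_j,u_j)-a_j(l_j-1,u_j)\bigr].$$
The tail function of the $j$-th factor is at most 1 in absolute value. It vanishes outside $I_{j,l_j-1}$: for $l_j\ge1$ both terms are probability measures on that interval, and for $l_j=0$ the interval is all of $[-1,1]$. Hence $|F_{D_l}|$ is at most the indicator of $B_{l-(1,\dots,1)}$. It follows that $|D_lg|\lesssim2^{-|l|/2}\|g\|_k$ and, by (EC.1),
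$$\Bigl|\sum_{|l|=t}D_lg\Bigr|^2\le\|g\|_k^2\sum_{|l|=|l'|=t}2^{d-|l\vee l'|}\lesssim2^{-t}(t+1)^{d-1}\|g\|_k^2 .$$

*Step 2: The differences sum to $g(x)$.* By Step 1, $\sum_lD_lg$ converges absolutely. Its sum over $\{0,\dots,m\}^d$ telescopes to $A_{(m,\dots,m)}g$, which tends to $g(x)$ by continuity.

Next, $\sum_{|l|=t}D_l=\sum_{i=0}^d(-1)^i\binom diS_{t-i}$ is the $d$-th backward difference of $S_t$. Summing over $t\le s$ removes one difference. Bounding the terms with $t>s$ by Step 1, we get
$$g(x)=\sum_{i=0}^{d-1}(-1)^i\binom{d-1}iS_{s-i}\,g+R,\qquad R^2\lesssim2^{-s}(s+1)^{d-1}\|g\|_k^2. \tag{EC.2}$$

*Step 3: The averages are stable.* Let $|l|=|l'|=t\le s$. Since $t+r<\tau$, we have $Z_l\subseteq\mathcal X_\tau$. A point of $Z_l\cap Z_{l'}$ is the center of a box of depth $t+r$ inside $B_{l\vee l'}$. With $q=|l\vee l'|-t$, there are $\nu_{r-q}\le2^{-q}\nu_r$ such boxes if $q\le r$, and none otherwise.

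The measure $\nu_rS_t$ gives each point $z$ the weight $\#\{l:|l|=t,\ z\in Z_l\}$. By (EC.1), the squares of these weights add up to
$$\sum_{|l|=|l'|=t}|Z_l\cap Z_{l'}|\le\nu_r2^t\sum_{|l|=|l'|=t}2^{-|l\vee l'|}\lesssim\nu_r(t+1)^{d-1}.$$
The Cauchy–Schwarz inequality now gives $|S_tg|^2\lesssim(t+1)^{d-1}\nu_r^{-1}\sum_{z\in\mathcal X_\tau}g(z)^2$. Inserting this into (EC.2) proves the proposition. ∎

**Proof of Corollary 1.** Take $s=\lfloor\frac12\log_2(1/\lambda)\rfloor$, so that $2^{-s}\asymp\sqrt\lambda$. By (2), $s\le\frac12\log_2N=\tau/2+\mathcal O(\log\tau)$. For $N$ above a threshold $N_0$ depending only on $d$, we therefore have $r=\tau-1-s\ge\tau/3$. Then $\nu_r\asymp2^r\tau^{d-1}\asymp N\sqrt\lambda$, and Proposition 1 gives the claim. For $N\le N_0$, use $\|g\|_\infty^2\lesssim\|g\|_k^2\le N_0\|g\|_*^2$. ∎

## EC.2. Convergence Rate for Noise-free Samples

**Proof of Theorem 1.** Kernel interpolation at $x_1,\dots,x_N$ is the orthogonal projection $P$ onto the span of the functions $k(x_i,\cdot)$. This span contains $\widehat f$, so $\widetilde f_N=\widehat f+P(f-\widehat f)=Pf$. Thus $g=f-\widetilde f_N$ vanishes on $\mathcal X_\tau$, and $\|g\|_k\le\|f\|_k$. Proposition 1 with $r=0$, together with (2), gives
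$$\|g\|_\infty^2\lesssim\tau^{d-1}2^{-\tau}\|f\|_k^2\asymp N^{-1}L^{2(d-1)}\|f\|_k^2 .$$
Now apply (5). ∎

## EC.3. Convergence Rate for Noisy Samples

**Proof of Theorem 2.** *Step 1: The noise.* Let $\chi_x\in\mathscr H_k$ represent evaluation at $x$ in the inner product of $\|\cdot\|_*$, so that $g(x)=\langle\chi_x,g\rangle_*$. By Corollary 1, $\|\chi_x\|_*\le\kappa$. For $n\le N$, put
$$\xi_n=\frac1N\sum_{i\le n}\varepsilon_i\chi_{x_i}.$$
The inner product is deterministic. Hence, for $i<j$, the variable $\varepsilon_i\langle\chi_{x_i},\chi_{x_j}\rangle_*$ is $\mathcal F_{j-1}$-measurable, and its product with $\varepsilon_j$ has mean zero. Only the diagonal terms remain, so
$$\mathbb E\|\xi_n\|_*^2\le\sigma^2\kappa^2/N .$$

*Step 2: The two fits.* After division by $N$, each of (3) and (4) minimizes
$$\frac1N\sum_{i\le n}(y_i-g(x_i))^2+\rho\|g-g_0\|_k^2,$$
where $(n,g_0)$ is $(N_\tau,0)$ or $(N,\widehat f)$. In both cases $\rho\asymp\lambda$, by (2) and (6). Let $e$ be the minimizer minus $f$. The derivative in the direction $e$ vanishes at the minimizer, that is,
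$$\frac1N\sum_{i\le n}e(x_i)^2+\rho\|e\|_k^2=\langle\xi_n,e\rangle_*+\rho\langle g_0-f,e\rangle_k .$$
Discarding the second-stage points on the left gives, on every sample path,
$$\|e\|_*^2\lesssim\|\xi_n\|_*\|e\|_*+\lambda|\langle g_0-f,e\rangle_k| .$$

Put $\beta=\sup_{g\ne0}\lambda\langle f,g\rangle_k/\|g\|_*$. In Stage 1, the last term is at most $\beta\|e\|_*$. In Stage 2, it is at most $\|\widehat f-f\|_*\|e\|_*$, because $\sqrt\lambda\|\cdot\|_k\le\|\cdot\|_*$. Therefore
$$\|\widehat f-f\|_*\lesssim\|\xi_{N_\tau}\|_*+\beta,\qquad \|\widetilde f_N-f\|_*\lesssim\|\xi_N\|_*+\|\widehat f-f\|_* .$$
Step 1 and Corollary 1 yield
$$\mathbb E\|\widetilde f_N-f\|_\infty\lesssim\kappa\beta+\sigma\kappa^2N^{-1/2}. \tag{EC.3}$$
Since $\beta\le\sqrt\lambda\|f\|_k$, this proves (7).

*Step 3: The tuning.* Put $\Lambda=|\log(\sigma N)|$. For large $N$, the tuning of DTZ gives $\lambda\asymp(\sigma^4N^{-2}\Lambda^{2d-1})^{1/3}\asymp\sigma^2/(N\delta_N^2)$, so (6) holds. Moreover,
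$$\lambda^{1/4}L^{(d-1)/2}\asymp\sigma^{1/3}N^{-1/6}\Lambda^{(2d-1)/12}L^{(d-1)/2}.$$
The ratio of the second term in (7) to this quantity is of order $L^{(d-1)/2}\Lambda^{-(2d-1)/4}$, which tends to zero. Now apply (5). ∎

This completes the proof of the main result.

## EC.4. Higher-order Smoothness

### EC.4.1. Proof of Theorem 3

Fix a coordinate $j$ and a dyadic interval $I$. Let $\phi_I$ be the hat function supported on $I$ with value 1 at the center, modified as follows. On a half of $I$ that touches 0, it is proportional to $\theta_j+\gamma_jx$. On a half that touches 1, it is constant. Then $0\le\phi_I\le1$, and its squared norm under (1) is $\gtrsim1/|I|$.

By (1), $\langle u,\phi_I\rangle$ is a linear combination of the values of $u$ at the center of $I$ and at the endpoints of $I$ that lie in $(0,1)$. The center has a positive coefficient. Every other $\phi_{I'}$ with $|I'|\le|I|$ vanishes at these points, so the $\phi_I$ are orthogonal. By induction on depth, a function orthogonal to all of them vanishes at every dyadic point, and so is zero. The tensor products $\phi_B$, indexed by dyadic boxes, thus form an orthogonal basis of $\mathscr H_k$. They satisfy $\|\phi_B\|_k^2\gtrsim1/|B|$, where $|B|$ is the volume.

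Let $z_B$ be the center of $B$, and let $\mathcal S$ be the set of sampled points, so that $\mathcal X_\tau\subseteq\mathcal S\subseteq\mathcal X_{\tau+1}$. If $\phi_B(z_{B'})\ne0$, then $B'\subseteq B$. Hence $\phi_B$ vanishes on $\mathcal S$ whenever $z_B\notin\mathcal S$. The span of $\{k(z,\cdot):z\in\mathcal S\}$ therefore lies in that of $\{\phi_B:z_B\in\mathcal S\}$, and both have dimension $|\mathcal S|$. Since $\widetilde f_N=Pf$,
$$f-\widetilde f_N=\sum_{z_B\notin\mathcal S}\frac{\langle f,\phi_B\rangle_k}{\|\phi_B\|_k^2}\,\phi_B . \tag{EC.4}$$
Consequently, if $|\langle f,\phi_B\rangle_k|\le M|B|^{1/2}$ for all boxes $B$ containing $x$, then
$$|(f-\widetilde f_N)(x)|\lesssim M\sum_{|l|\ge\tau}2^{-3|l|/2}\lesssim M2^{-3\tau/2}\tau^{d-1}\asymp MN^{-3/2}L^{5(d-1)/2}. \tag{EC.5}$$
Under (S), this applies at every $x$ with $M=\|w\|_2$, and (5) finishes the proof.

Now let $f\in\mathscr H^2_{\rm mix}$ and $x\in[\eta,1-\eta]^d$ with $\eta>0$. Integration by parts in (1) expresses $\langle u,\phi_I\rangle$ as $-\gamma_j^{-1}\int u''\phi_I$ plus boundary terms of size $\lesssim\|u\|_{H^2}$. These terms occur only if $I$ touches 0 or 1. If $I$ also contains the $j$-th coordinate of $x$, this forces $|I|\ge\eta$. So the functional has norm $\lesssim(|I|/\eta)^{1/2}$ on $H^2(0,1)$. Norms of tensor products of functionals multiply, and hence (EC.5) holds on $[\eta,1-\eta]^d$ with $M\lesssim\eta^{-d/2}\|f\|_{\mathscr H^2_{\rm mix}}$.

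Under (I), Theorem 1 and the continuity of $f$ place $x^*$ and $\widehat x_N$ in one such cube for all large $N$. The first inequality in (5) completes the proof. ∎

### EC.4.2. Proof of Theorem 4

Take $r=0$ in (EC.2), so that $A_lg$ is the value of $g$ at the center $z_{B_l}$. The Cauchy–Schwarz inequality gives
$$g(x)^2\lesssim\tau^{d-1}\Bigl(\sum_{\tau-d\le|l|<\tau}g(z_{B_l})^2+2^{-\tau}\|g\|_k^2\Bigr).$$
Integrate over $x$. A box appears in the sum only when it contains $x$, and its volume is at most $2^{d-\tau}$. Using (2) and $\lambda\ge1/N$, we obtain
$$\|g\|_2^2\lesssim\tau^{d-1}2^{-\tau}\Bigl(\sum_{z\in\mathcal X_\tau}g(z)^2+\|g\|_k^2\Bigr)\lesssim L^{2(d-1)}\|g\|_*^2 .$$
Under (S), it follows that $\beta\lesssim\lambda L^{d-1}\|w\|_2$, and (EC.3) gives (8). Substituting the stated $\lambda$ and applying (5) gives the rate. ∎

### EC.4.3. Proof of Proposition 2

Put $h=2^{-\tau}$. Since $N=N_\tau$, Stage 2 takes no new samples, although $\widetilde f_N$ is still formed as in Section 5.

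**Case 1: Noise-free samples.** Here $x=(x_1,x_2)$ denotes a point of the square. Choose a smooth $f\le1$ that equals 1 only at $(0,0)$ and $(\frac12,\frac12)$, with $f=1-x_1-x_2-4x_1x_2$ near the origin. Put $G=f/[(1+x_1)(1+x_2)]$. Then $\partial_1\partial_2G(0,0)=-1$, so throughout the square
$$G(x)=G(x_1,0)+G(0,x_2)-1-x_1x_2+\mathcal O\bigl(x_1x_2(x_1+x_2)\bigr).$$

Let $P_a$ be one-dimensional kernel interpolation at the multiples of $2^{-a}$ in $(0,1)$, with $P_0=0$. For $a\ge1$, $P_au$ is proportional to $1+x$ on $[0,2^{-a}]$, so $P_au(0)=u(2^{-a})/(1+2^{-a})$. By (EC.4), with $a,b\ge1$ in all sums,
$$\widetilde f_N=\sum_{a+b\le\tau+1}(P_a-P_{a-1})\otimes(P_b-P_{b-1})f .$$
Telescoping and inserting the expansion of $G$ gives
$$\begin{aligned}\widetilde f_N(0,0)&=\sum_{a+b=\tau+1}G(2^{-a},2^{-b})-\sum_{a+b=\tau}G(2^{-a},2^{-b})\\&=G(h,0)+G(0,h)-1-\tfrac12\tau h+(\tau-1)h+\mathcal O(h)\\&=1+\tfrac12\tau h+\mathcal O(h).\end{aligned}$$

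Near $(\frac12,\frac12)$, the interior bound (EC.5) gives $\widetilde f_N\le1+\mathcal O(\tau h^{3/2})$, which is eventually smaller. By Theorem 1, $\widehat x_N$ must then tend to the origin. For $x_1\in[0,h]$ and fixed $x_2$, the surrogate is proportional to $1+x_1$, and the same holds with the coordinates exchanged. Its maximum is positive, so both coordinates of $\widehat x_N$ are at least $h$. The gap is thus at least $2h\asymp N^{-1}\log N$.

**Case 2: Noisy samples.** For $d=1$, the tuning in Theorem 4 of DTZ with unit constants is $\lambda=(\sigma^4N^{-2}|\log(\sigma N)|)^{1/5}$ and $\sigma^2\delta_N^{-2}=N\lambda$. Put $\mu=N\lambda$ and $\ell=\sqrt{\mu h}$. Then $\mu\to\infty$, $\ell\sim\sqrt\lambda\to0$, and $h=o(\ell)$.

Choose a smooth $f\le59$ that equals 59 only at $0$ and $\frac12$, equals $59-x$ near 0, and is constant near 1. The surrogate is linear in the data. By (7) applied to the zero function, the noise contributes $\mathcal O((N\lambda)^{-1/2})=o(\ell)$ in expected uniform norm. It remains to compute the surrogate for exact data.

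Identify functions with their vectors of values at the nodes $ih$, and measure vector errors in the maximum norm. The two fits give
$$\widetilde f_N=f-(\mathbf I-T)^2f,\qquad T=(\mathbf I+\mu\mathbf K^{-1})^{-1}.$$
Brownian motion has independent increments, so
$$u^\top\mathbf K^{-1}u=\frac{u_1^2}{1+h}+\frac1h\sum_{i<N}(u_{i+1}-u_i)^2.$$
Thus $T^{-1}$ is diagonally dominant with margin at least 1 in every row, and $T$ does not increase the maximum norm.

Let $v=x/\ell$, $\varphi=e^{-v}$, and $\psi=\frac12(1+v)e^{-v}$. Then $\varphi-\ell^2\varphi''=0$, $\psi-\ell^2\psi''=\varphi$, and $\psi'(0)=0$. With $\mathbf e_1$ the first unit vector, Taylor expansion gives
$$\mu\mathbf K^{-1}f=60\mu\,\mathbf e_1+\mathcal O(\ell^2),$$
$$T^{-1}\varphi=(1+o(1))\frac\mu\ell\,\mathbf e_1+o(1),\qquad T^{-1}\psi=\varphi+\mathcal O(\mu)\,\mathbf e_1+o(1).$$
In the last two relations, the errors are $\mathcal O(h/\ell)$ in the interior rows and exponentially small in row $N$.

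Apply $T$ to all three relations. The second gives $\mu T\mathbf e_1=\ell\varphi+o(\ell)$. The third then gives $T\varphi=\psi+o(1)$, and the first gives $(\mathbf I-T)f=60\ell\varphi+o(\ell)$. Hence
$$\widetilde f_N=f-60\ell(\varphi-\psi)+o(\ell)=f+30\ell(v-1)e^{-v}+o(\ell).$$
This extends from the nodes to all of $[0,1]$. Indeed, the explicit terms are uniformly Lipschitz, while $\widetilde f_N$ is linear between nodes and varies by $\mathcal O(h)$ on the two end intervals.

With noise, the same expansion holds with an error that is $o(\ell)$ in probability. At $v=2$, its value is $59+(30e^{-2}-2)\ell+o(\ell)$, and $30e^{-2}>4$. Since $f\le59$, with probability tending to one every maximizer satisfies $30(v-1)e^{-v}\ge2$, which forces $1<v<5$. The gap is then $v\ell>\ell$. As the gap is always nonnegative, its expectation is at least $(1-o(1))\ell\ge cN^{-1/5}$. ∎
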